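# Teaching Any Active Learner by Rehearsal

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner asks for a label, and a teacher adds one contrastive example from a set that depends on the query. Wang, Singla and Chen (2021) introduced this protocol, showed that the greedy teacher can be polynomially worse than the optimal one, and called for better teachers. We determine how well an efficient teacher can do on a class of $N$ hypotheses. The optimal cost itself is NP-hard to approximate within $N^{1-\epsilon}$, even for generalized binary search. We therefore compare with the best *robust* teacher, whose plan must work even if someone else intercepts queries and adds correct examples. For every constraint and every learner that avoids redundant queries, we give a teacher that comes within a factor $N^{\epsilon}$ of this benchmark in time $N^{O(1/\epsilon)}$. It needs only a simulator of the learner, and its guarantee has no problem-dependent parameters. The trade-off is optimal up to the constant in the exponent: the factor $N^\epsilon$ requires $N^{\Omega(1/\epsilon)}$ simulations.

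## 1 Introduction

In active learning the learner chooses the examples, and in machine teaching the teacher does. Wang et al. [2021] combined the two. In each round the learner queries an instance $x$. The teacher labels it and also shows a labeled *contrastive example* from a set $\xi(x)$, such as the nearby instances with the opposite label. She knows the learner's query function and wants it to identify the target quickly.

Without constraints this is essentially set cover. With constraints, each example changes the learner's later queries, and those determine which examples can be shown later. Wang et al. bound the greedy teacher using three problem-dependent parameters. They also show that it can lose a factor $\Omega(\sqrt N)$, and they leave open the design of teachers beyond the greedy heuristic.

The greedy teacher never consults the query function. We show how to use that function, and how much access to it is needed. Our contributions are as follows.

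I. The optimal teaching cost is NP-hard to approximate within $N^{1-\epsilon}$, even for generalized binary search (GBS) with two permitted examples per query (section 3.1). This motivates a robust benchmark, in the spirit of Goldman and Mathias [1996].

II. Our main result is a polynomial-time teacher that is within $N^\epsilon$ of the robust optimum, for arbitrary constraints and for arbitrary learners, including randomized and history-dependent ones (sections 3.2 and 3.3).

III. This factor requires $N^{\Omega(1/\epsilon)}$ simulations of the learner, regardless of running time. In particular, every teacher that ignores the query function loses a polynomial factor (section 3.3).

IV. For GBS and its constant-factor relaxations, the best efficient ratio against the robust optimum is $\Theta(\log N)$ (section 4).

### 1.1 Related Work

**Contrastive examples.** The closest work is Wang et al. [2021], whose protocol we use. Mansouri et al. [2025] and Alavi Razavi Ravari et al. [2026] study the complementary problem, in which the rule producing contrastive examples is fixed and the learner is designed. To our knowledge, no earlier teacher has a nontrivial guarantee for all learners and constraints that is free of problem-dependent parameters.

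**Teaching a sequential learner.** Classical teaching is set cover [Goldman and Kearns, 1995]. Chen et al. [2018] and Peltola et al. [2019] use non-myopic teachers in other sequential models. Dasgupta et al. [2019] and Cicalese et al. [2020] teach a learner whose hypothesis class is unknown, but their teacher may show any example at any time. Goldman and Mathias [1996] introduced the requirement that teaching survive the addition of correct examples by an adversary.

**Rollouts and recursive optimization.** Our algorithm borrows nested simulation from Cazenave [2009] and Rosin [2011]. Pooling data from earlier runs resembles the method of Ross et al. [2011]. Generic planning with a simulator takes time exponential in the horizon [Kearns et al., 2002]. Trade-offs of the same form as ours are known for directed Steiner trees [Charikar et al., 1999] and submodular orienteering [Rohwedder and Zenklusen, 2026]. Those algorithms work on an explicitly given graph, whereas a learner has exponentially many histories.

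## 2 Active Learning with a Teacher: Problem Formulation

Let $\mathcal X$ be a finite set of instances, $\mathcal H$ a class of $N\ge2$ binary hypotheses, and $h^\star\in\mathcal H$ the target. Showing $x$ with its label eliminates
$$S(x)=\{h\in\mathcal H: h(x)\ne h^\star(x)\}.$$
Write $S(Z)=\bigcup_{z\in Z}S(z)$. An instance $x$ is *informative* for $H\subseteq\mathcal H$ if $S(x)\cap H\neq\emptyset$. Logarithms are to base 2.

### 2.1 Learner-Teacher Interaction Protocol

A *history* $\sigma$ is a sequence of pairs, each consisting of a query and a contrastive example. Its version space $H(\sigma)$ contains the hypotheses that no instance of $\sigma$ eliminates.

In each round the learner asks $x=q(\sigma)$, the teacher picks $z$ from the nonempty set $\xi(x)\subseteq\mathcal X$, and the history becomes $\sigma\oplus(x,z)$. The process ends when $H(\sigma)=\{h^\star\}$. We denote the number of rounds by $\tau$.

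The query may be drawn from any distribution depending on $\sigma$. Our only assumption is that it is informative for $H(\sigma)$, that is, the learner never asks for a label it already knows. Hence $\tau<N$.

Two families of learners will serve as examples.

- A *list learner* asks the first informative instance in a fixed ordering of $\mathcal X$. This is selective sampling [Cohn et al., 1994] on a known stream.
- A *$\beta$-greedy learner* asks an instance whose utility is at least $1/\beta$ times the maximum. The utility is $u(x|H)=2ab/(a+b)$, where $a=|H\cap S(x)|$ and $b=|H\setminus S(x)|$. GBS [Nowak, 2008] is the case $\beta=1$.

The teacher is given $\mathcal X,\mathcal H,h^\star$ and $\xi$ explicitly. She may also evaluate, or sample, $q$ on any history. Each such evaluation is one *simulation*.

### 2.2 Optimization Objective

Let $\mathrm{OPT}$ be the least value of $\mathbb E[\tau]$ over all teachers that obey $\xi$. An optimal plan may depend on receiving one particular query, or on steering the learner along one particular path. The following benchmark allows neither.

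**Definition 1 (Robust teaching complexity).** A teacher and an adversary, both knowing $q$, play a game with public moves. Start with an empty history $\sigma$ and an empty set $Z$. Repeat the following until $H(\sigma)=\{h^\star\}$.

1. The learner asks $x=q(\sigma)$.
2. If $x$ is informative for $H(\sigma)\setminus S(Z)$, the adversary may *refer* it to the teacher. She then pays 1 and adds an element of $\xi(x)$ to $Z$.
3. The adversary picks $z\in\xi(x)$ and appends $(x,z)$ to $\sigma$.

$\mathrm{OPT}^{\rm rob}$ is the least expected payment that the teacher can guarantee.

Thus the teacher can rely only on never being asked a question whose answer the learner already knows. The game serves as a benchmark only. Our algorithm runs in the protocol of section 2.1 and pays for every round.

## 3 Rehearsal Teaching Algorithm and Analysis: A General Complexity Bound

All proofs are in the appendices.

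### 3.1 Analysis of the Optimal Teacher

We first show that $\mathrm{OPT}$ is out of reach.

**Theorem 1.** *Fix $\beta\in[1,\infty)$ and $\epsilon\in(0,1/2)$. Even when $|\xi(x)|\le2$ for all $x$, it is NP-hard to distinguish the following cases:*

- *$\mathrm{OPT}\le N^\epsilon$ for every $\beta$-greedy learner;*
- *$\mathrm{OPT}\ge N^{1-\epsilon}$ for every $\beta$-greedy learner.*

*The same holds for a list learner whose list is part of the input.*

Every teacher achieves ratio $N$, so Theorem 1 leaves essentially no room for approximation. The next lemma relates the robust benchmark to more familiar quantities. Let $\mathrm{TD}$ be the size of a smallest teaching set for $h^\star$.

**Lemma 1.**

*(a) $\mathrm{OPT}\le\mathrm{OPT}^{\rm rob}$.*

*(b) If $\xi(x)=\mathcal X$ for all $x$, then $\mathrm{OPT}^{\rm rob}\le\mathrm{TD}\le2\,\mathrm{OPT}$.*

*(c) If one teaching strategy finishes within $k$ rounds against every learner, then $\mathrm{OPT}^{\rm rob}\le k$.*

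*(d) Let $q$ be a list learner. If some teacher finishes within $k$ rounds against $q$ even when an adversary openly gives it extra correct examples between rounds, then $\mathrm{OPT}^{\rm rob}\le k$.*

An upper bound in terms of $\mathrm{OPT}^{\rm rob}$ therefore also holds against the minimax teacher in (c) and the Goldman–Mathias teacher in (d).

### 3.2 Rehearsal Teaching Policy

The teacher should eliminate the hypotheses that would cause future queries. She can find them by simulating the learner. However, acting on this forecast changes the future, so she must simulate again.

Algorithm 1 does this at several time scales. A call of *height* $d$ produces up to $B^d$ rounds. It makes $M$ passes over that stretch, all starting from the same history, and keeps a uniformly random pass. For each query it records a *witness*, which is one hypothesis that the query eliminates. Witnesses from earlier passes receive weight, and examples are chosen greedily by weight. For a vector $w\in\mathbb R^{\mathcal H}$, write $w(K)=\sum_{h\in K}w(h)$.

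Given $\epsilon\in(0,1)$, set
$$D=\lceil\sqrt{\log N}\,\rceil,\qquad M=2^{\lceil4D/\epsilon\rceil}.$$

**Algorithm 1: Rehearsal teacher**

```
σ ← empty history
for B = 2, 4, ..., 2^D:                          (one phase)
    (σ, ·) ← Rehearse(D, σ, 0)

Rehearse(d, σ, w):
    if d = 0:                                    (one step)
        if H(σ) = {h*}: return (σ, 0)
        x ← q(σ)
        e ← first hypothesis in S(x) ∩ H(σ)      (the witness)
        z ← a maximizer of w(S(z) ∩ H(σ)) over ξ(x)
        return (σ ⊕ (x,z), indicator vector of e)
    ν ← 0
    for m = 1, ..., M:                           (one pass)
        σ_m ← σ
        f ← ν                                    (the forecast)
        for b = 1, ..., B:
            (σ_m, ν') ← Rehearse(d−1, σ_m, w + f)
            ν ← ν + ν'/M
    select m* uniformly from {1, ..., M}
    return (σ_{m*}, ν)
```

A step is *real* if every enclosing call selects the pass containing it. To teach, draw each $m^*$ at the start of its call, which does not change the distribution of the computation. Then carry out the real steps with the actual learner and simulate the others.

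### 3.3 Theoretical Guarantees for the Rehearsal Policy

**Theorem 2.** *For every learner, every constraint and every $\epsilon\in(0,1)$, Algorithm 1 uses $N^{O(1/\epsilon)}$ simulations and $|\mathcal X|\,N^{O(1/\epsilon)}$ further time, and*
$$\mathbb E\big[\tau^{1-\epsilon}\big]\le 2^{O(\sqrt{\log N}/\epsilon)}\cdot\mathrm{OPT}^{\rm rob}.$$
*The implied constants are absolute.*

Since $\tau<N$, for fixed $\epsilon$ this gives
$$\mathbb E[\tau]\le N^{\epsilon+o(1)}\cdot\mathrm{OPT}^{\rm rob}.$$
By Markov's inequality, we also have $\tau\le N^{o(1)}(\mathrm{OPT}^{\rm rob})^{1/(1-\epsilon)}$ with probability at least $0.99$. Taking $\epsilon=(\log N)^{-1/4}$ gives ratio $2^{O(\log^{3/4}N)}$ in quasi-polynomial time.

The proof rests on two facts. First, there are only $N$ possible witnesses, so a typical witness is badly forecast at only an $\epsilon$ fraction of the time scales. Second, at a well-forecast scale, no permitted example can preempt many future queries, because the algorithm would then be removing more weight than exists. The adversary of Definition 1 can disable the few bad scales by referring only some of the queries. Any robust teacher must then pay for a substantial fraction of those.

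**Remark 1.** The greedy teacher has ratio $\Omega(\sqrt N)$ against $\mathrm{OPT}^{\rm rob}$, even for list learners. Let the list start with $x_1,\dots,x_n$, where $S(x_i)=\{h_i\}$, followed by an instance that eliminates every wrong hypothesis. Let $\xi(x_i)=\{y,z_i\}$, where $y$ eliminates $h_1,\dots,h_n$ and $z_i$ eliminates its own block of $n+1$ further hypotheses. Then $N=(n+1)^2$ and $\mathrm{OPT}^{\rm rob}\le2$, but greedy takes $n$ rounds.

The number of simulations in Theorem 2 cannot be substantially reduced.

**Theorem 3.** *For every integer $R\ge2$ there are a constant $c_R>0$ and instances $(\mathcal X,\mathcal H,h^\star,\xi)$, with $N$ arbitrarily large and $|\mathcal X|\le2N$, for which the following holds. For every randomized teacher that uses at most $c_RN^{(R-1)/8}$ simulations, there is a deterministic learner with*
$$\mathbb E[\tau]\ge c_R\,N^{1/(8R)}\cdot\mathrm{OPT}^{\rm rob}.$$

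For small fixed $\epsilon$, the ratio $N^\epsilon$ therefore costs $N^{\Theta(1/\epsilon)}$ simulations. No fixed polynomial number of simulations achieves ratio $N^{o(1)}$.

## 4 Teaching Greedy Active Learners

When $\beta$ is small, rehearsal is unnecessary. Any permitted example either halves the version space or eliminates at most $2\beta$ times as many hypotheses as the learner's own query. Recall that the greedy teacher picks $z\in\xi(x)$ to minimize the size of the next version space.

**Theorem 4.** *For every $\beta$-greedy learner and every constraint, the greedy teacher satisfies*
$$\mathbb E[\tau]\le(4\beta+2)\log N\cdot\mathrm{OPT}^{\rm rob}.$$
*Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time teacher achieves ratio $o(\log N)$ for GBS.*

So whenever a teacher beats greedy on GBS by a polynomial factor, her advantage comes from a plan that is not robust.

## 5 Conclusion

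Optimal constrained teaching admits essentially no efficient approximation. In contrast, a teacher who rehearses can compete with every robust teacher, for any constraint and any non-redundant learner, and her simulation cost is optimal up to the constant in the exponent.

The polynomial in Theorem 2 is large, and we make no claim about practical performance. Theorem 3 uses history-dependent learners that are accessed through a simulator. Whether list learners admit a polylogarithmic ratio in polynomial time remains open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Write $V=H(\sigma)\setminus S(Z)$.

(a) If the adversary refers every query and copies the teacher's example, the game is the original protocol.

(b) The teacher shows a smallest teaching set, after which no query can be referred. Conversely, the at most $2\tau$ instances of any completed interaction form a teaching set.

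(c) The teacher runs the given strategy on the referred queries alone. The version space of this imagined interaction contains $V$, so every referred query is informative for it. The imagined interaction is therefore a legal one, and it has at most $k$ rounds.

(d) A referred query is the first instance that is informative for $H(\sigma)$, and it is informative for $V\subseteq H(\sigma)$. Hence it is the first instance that is informative for $V$. The referred rounds thus form an interaction with the same list learner, in which all other instances of $\sigma$ are extra correct examples. ∎

For Theorems 1 and 4, put
$$s(x|H)=\min\{|H\cap S(x)|,\ |H\setminus S(x)|\}.$$
If $h^\star\in H$ and $x$ is informative, then $s(x|H)\le u(x|H)<2s(x|H)$. So the query $x$ of a $\beta$-greedy learner satisfies
$$s(x|H)>\frac{s(x'|H)}{2\beta}\quad\text{for all }x'\in\mathcal X.\tag{1}$$

**Proof of Theorem 1.** Take a 3-CNF formula with $m$ clauses. Let $K=\lceil2\beta\rceil$, and form $t=Km+1$ copies of the formula on disjoint variables. Let $n$ be the total number of variables. For an integer $L\ge K$, put $F=tmLK$.

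*Construction.* Besides $h^\star$, there is a *block* of $F$ hypotheses for each variable, and there are $L$ *cells* of $K$ hypotheses for each clause. We specify the instances by what they eliminate.

- For each variable, $v_i$ eliminates its block.
- For each literal $\lambda$, $y_\lambda$ eliminates all cells of all clauses containing $\lambda$.
- For each cell, a cell instance eliminates that cell.
- For each wrong hypothesis, a singleton instance eliminates it alone.
- A blank instance eliminates nothing.

The set $\xi(v_i)$ consists of the two literal instances of variable $i$. For a singleton instance of block $i$, the only permitted example is $v_i$. For every other query it is the blank.

*While at least two blocks remain,* their variable instances have $s=F\ge K\cdot mLK$, and all other instances have $s\le mLK$. By (1), the first $n-1$ queries are variable instances.

*When one block and $j\ge1$ whole clauses remain,* the last variable instance has $s\ge jLK\ge K^2$. By (1), no cell or singleton instance is asked. If $j\ge Km$, no literal instance is asked either.

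*Satisfiable case.* The teacher answers variable instances according to a satisfying assignment. After $n-1$ rounds, as long as a clause remains, the learner asks a literal instance or the last variable instance. The former happens at most $2n$ times, and the latter ends the process. Once no clause remains, any informative query lets the teacher finish in that round. Hence $\mathrm{OPT}\le3n$.

*Unsatisfiable case.* After $n-1$ rounds, $t-1=Km$ copies are fully assigned, and each has a surviving clause. So the next query is the last variable instance. After that round no block remains, and at least one whole clause does.

We claim that before each of the next $L-1$ rounds, some clause has not been eliminated by a literal instance, and each such clause has at least two untouched cells. While this holds, an untouched cell has $s=K$. A literal instance that would eliminate all remaining clauses has $s=1$, so by (1) it is not asked. Every non-literal query touches at most one cell, and the teacher can show only the blank. The claim follows by induction. Hence $\mathrm{OPT}\ge n+L-1\ge L$.

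*The gap.* We have $N=1+pL$, where $p=(n+1)tmK\ge n$. Choose $L=\lceil(3p)^{1/\epsilon}\rceil$. Then $3n\le N^\epsilon$ and $L\ge N^{1-\epsilon}$, and the construction has polynomial size.

For a list learner, list the variable instances first and the cell instances next. The same two bounds hold. ∎

## Appendix B: Proof of Theorem 2

There are at most $D(2^DM)^D=N^{O(1/\epsilon)}$ steps. Each uses at most one simulation and $O(N|\mathcal X|)$ arithmetic operations. This proves the resource bounds.

Put $k=\mathrm{OPT}^{\rm rob}\ge1$. Fix a phase, with parameter $B$, and let $T=B^D$. Let $\ell$ be the expected number of actual rounds in this phase. All expectations include the randomness of earlier phases. We will show that
$$\ell\le12\,DM\,2^D\,T^\epsilon\,k.\tag{2}$$

### B.1 Notation

The recursion tree of the phase is fixed, and its leaves are the steps. The *slot* of a step is $(b_D,\dots,b_1)\in[B]^D$, where $b_d$ is the value of the inner loop variable in the enclosing call of height $d$.

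A step $a$ is *live* if its input history $\sigma_a$ has $H(\sigma_a)\ne\{h^\star\}$. A live step has a query $x_a$, a witness $e_a$ and an example $z_a$. Its weight vector is $w_a=\sum_{d=1}^Df_{a,d}$, where $f_{a,d}$ is the forecast of the enclosing pass at height $d$. Its *gain* is
$$g_a=w_a\big(S(z_a)\cap H(\sigma_a)\big)=\max_{z\in\xi(x_a)}w_a\big(S(z)\cap H(\sigma_a)\big).$$
By induction on $d$, the forecast $f$ of a pass in a call of height $d$ satisfies
$$M^df(h)=\#\{\text{live steps with witness }h\text{ in earlier passes of that call}\}.\tag{3}$$

Say that $a$ is *kept to height $d$* if its enclosing calls of heights $1,\dots,d$ all select the pass containing it. Thus a step is real when it is kept to height $D$.

Let $\mathcal F_a$ record all queries up to and including step $a$, and the selections of all calls that returned before $a$. The selections of the enclosing calls are independent of this record, so
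$$\Pr[a\text{ is kept to height }d\mid\mathcal F_a]=M^{-d}.\tag{4}$$
Consequently, for any property of a step $a$ that is determined by $\mathcal F_a$,
$$\mathbb E\,\#\{\text{real steps with the property}\}=M^{-D}\,\mathbb E\,\#\{\text{steps with the property}\}.\tag{5}$$
In particular, the expected number of live steps is $M^D\ell$.

The *past* of a step $a'$ consists of the steps of this phase that produced $\sigma_{a'}$. Suppose $a$ is in the past of $a'$, and let $d$ be the height of the smallest call containing both. Then they lie in the same pass of that call, $b_d(a)<b_d(a')$, and $a$ is kept to height $d-1$.

For a live step $a$, let $c_d(a)$ count the live steps that

- lie in the same call of height $d$ as $a$,
- have the same slot and the same witness as $a$, and
- occur no later than $a$.

Thus $1=c_0(a)\le c_1(a)\le\dots\le c_D(a)$. Call height $d\ge1$ *surprising* for $a$ if $c_d(a)<2c_{d-1}(a)$.

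### B.2 Forecasts bound the unsurprising steps

**Lemma 2.** *Consider a pass with forecast $f$ in a call of height $d$, and any $K\subseteq\mathcal H$. At most $M^df(K)$ live steps of the pass have their witness in $K$ and do not have $d$ as a surprising height.*

*Proof.* Fix a slot and a witness $h$. Let $n$ be the number of live steps with this slot and witness in earlier passes of the call.

In the current pass, all steps with this slot lie in a single call of height $d-1$. Those with witness $h$ therefore have $c_{d-1}=1,2,3,\dots$ in turn, and $c_d=n+c_{d-1}$. Height $d$ is unsurprising exactly when $c_{d-1}\le n$, which holds for at most $n$ of them. Sum over slots and over $h\in K$, and apply (3). ∎

### B.3 Many steps have few surprising heights

Call a live step $a$ *good* if it satisfies the following three conditions, all of which are determined by $\mathcal F_a$:

1. $g_a\le4D$;
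2. $c_d(a)\le4DM\,c_{d-1}(a)$ for all $d\in[D]$;
3. $c_D(a)>M^D/N^2$.

**Lemma 3.** *The expected number of real good steps is at least $\ell/2-1$.*

*Proof.* We bound the expected number of real live steps that violate each condition.

*Condition 1.* Consider a call of height $d$ that contains real steps. They all lie in its selected pass, and their sets $S(z_a)\cap H(\sigma_a)$ are disjoint. So the forecast $f$ of that pass contributes at most $f(\mathcal H)$ to their total gain. By (3), this is at most $M^{-d}$ times the number of live steps in the call.

A given call of height $d$ contains real steps with probability $M^{-(D-d)}$, independently of what happens inside it. Height $d$ therefore contributes at most $M^{-D}\cdot M^D\ell=\ell$ to the expected total gain of the real steps. Summing over heights, this total is at most $D\ell$. So the expected number of violations is at most $\ell/4$.

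*Condition 2.* Fix a call of height $d$, a slot and a witness. Let $C$ be the number of live steps of the call with this slot and witness. Any of them that violates the condition at height $d$ has $c_{d-1}<C/(4DM)$. Within a pass, these steps have distinct values of $c_{d-1}$. So at most $C/(4DM)$ violations occur in each pass, and at most $C/(4D)$ in the call.

Summing over calls, slots, witnesses and heights, at most a quarter of all live steps violate the condition. By (5), the expected number of real violations is at most $\ell/4$.

*Condition 3.* Since $\tau<N$ on every run, only the first $N$ slots can contain live steps. For a fixed slot and witness, the values of $c_D$ are distinct positive integers. Hence at most $N^2\cdot M^D/N^2=M^D$ steps violate the condition. By (5), the expected number of real violations is at most 1. ∎

The *type* of a good step is the pair $(P,(b_d)_{d\in P})$, where $P$ is its set of surprising heights and the $b_d$ are the corresponding coordinates of its slot.

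**Lemma 4.** *Every good step has $|P|\le\epsilon D$. Hence there are at most $2^DT^\epsilon$ possible types.*

*Proof.* By conditions 3 and 2,
$$\frac{M^D}{N^2}<c_D=\prod_{d=1}^D\frac{c_d}{c_{d-1}}\le2^{|P|}(4DM)^{D-|P|}\le(4D)^DM^{D-|P|}.$$
Since $N\le2^{D^2}$ and $4D\le2^{2D}$, we get $M^{|P|}\le2^{4D^2}\le M^{\epsilon D}$. There are at most $2^D$ choices of $P$, and at most $B^{\epsilon D}=T^\epsilon$ choices of the coordinates. ∎

### B.4 A robust teacher must pay for each type

**Lemma 5.** *For each fixed type, the expected number of real good steps of that type is at most $(1+4DM)k$.*

*Proof.* Call the good steps of this type *marked*, and let $P$ be their set of surprising heights.

The game of Definition 1 is finite and has perfect information. By backward induction, the teacher has a deterministic strategy whose expected payment is at most $k$ against every adversary, including randomized ones. Fix such a strategy.

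*The adversary.* It runs Algorithm 1 privately, using the learner of the game for the real steps and simulating the others. In move 3 it always appends the algorithm's example. It refers a query exactly when the step is marked and referral is allowed. In particular, it refers nothing outside this phase. Therefore
$$\mathbb E\,\#\{\text{real referred steps}\}\le k.\tag{6}$$

We extend the term *referred* to every step $a$, real or not, by playing these two strategies along the past of $a$ and then at $a$. If $a$ is referred, let $y_a\in\xi(x_a)$ be the robust teacher's response, and put
$$K_a=S(y_a)\cap H(\sigma_a).$$
Both the referral and $K_a$ are determined by $\mathcal F_a$. A referred step is good, so
$$w_a(K_a)\le g_a\le4D.\tag{7}$$

*Marked steps that are not referred.* Let $a'$ be such a step. Its referral was not allowed, so the robust teacher had already eliminated all of $S(x_{a'})\cap H(\sigma_{a'})$. Thus $e_{a'}\in S(y_a)$ for some referred step $a$ in the past of $a'$. Since $e_{a'}\in H(\sigma_{a'})\subseteq H(\sigma_a)$, we have $e_{a'}\in K_a$.

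Let $d$ be the height of the smallest call containing $a$ and $a'$, and charge $a'$ to the pair $(a,d)$. The two steps lie in the same pass of this call, and $a$ is kept to height $d-1$. They have the same type and $b_d(a)\ne b_d(a')$, so $d\notin P$. That is, height $d$ is not surprising for $a'$.

By Lemma 2, at most $M^df_{a,d}(K_a)$ steps are charged to $(a,d)$. Hence
$$\#\{\text{marked steps not referred}\}\le\sum_{a\text{ referred}}\ \sum_{d=1}^D\mathbf 1[a\text{ is kept to height }d-1]\;M^df_{a,d}(K_a).$$
Taking expectations and applying (4) and then (7),
$$\mathbb E\,\#\{\text{marked steps not referred}\}\le M\,\mathbb E\sum_{a\text{ referred}}w_a(K_a)\le4DM\;\mathbb E\,\#\{\text{referred steps}\}.$$
By (5), the same inequality holds when both counts are restricted to real steps. Combining it with (6) proves the lemma. ∎

### B.5 Completing the proof

Lemmas 3, 4 and 5 give
$$\ell/2-1\le2^DT^\epsilon(1+4DM)k,$$
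which implies (2).

Phase $i$ allows $T_i=2^{iD}$ rounds. Since $T_D\ge N$, teaching ends by phase $D$. Let $\tau_i$ be the number of actual rounds in phase $i$.

If teaching ends in phase 1, then $\tau\le2^D$. If it ends in phase $i+1\ge2$, then $\tau_i=T_i$ and $\tau\le2T_{i+1}=2^{D+1}T_i$. In either case,
$$\tau^{1-\epsilon}\le2^D+2^{D+1}\sum_{i=1}^{D-1}T_i^{-\epsilon}\tau_i.$$
Taking expectations and applying (2) to each phase,
$$\mathbb E[\tau^{1-\epsilon}]\le25\,D^2M\,4^Dk=2^{O(\sqrt{\log N}/\epsilon)}\,k.\qquad∎$$

## Appendix C: Proof of Theorem 3

The learner will conceal its future queries behind nested secrets. To uncover a secret at one level, the teacher must succeed many times at the level below.

**The instance.** For a large integer $B$, put
$$W=B^R,\qquad L_j=W^2B^{j+1}\quad(0\le j\le R),\qquad T=L_R,\qquad C=TW.$$
Take a complete ordered $B$-ary tree of height $R$, with leaves at height 0. Each non-root node $p$ of height $j$ has $C$ *drills* $(p,c)$, for $c\in[C]$. Each drill is a separate set of $L_j$ wrong hypotheses. Thus
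$$N=RTC+1=RB^{7R+2}+1\le2RB^{8R}.$$
The instances are as follows.

- For each wrong hypothesis, a *drill query* eliminates it alone.
- For each drill, $y_{p,c}$ eliminates the whole drill.
- A blank instance eliminates nothing.
- A final instance eliminates every wrong hypothesis.

So $|\mathcal X|\le2N$. In response to a drill query of node $p$, the teacher may show the blank, or any $y_{p',c'}$ with $p'$ a later sibling of $p$. For every other query she must show the blank.

**The learner.** It is specified by two kinds of secrets:

- an index $I_{p,\sigma}\in[W^2]$ for each non-root node $p$ and history $\sigma$;
- a table $G_{v,\sigma}:\{\text{children of }v\}\times[W^2]\to[C]$ for each internal node $v$ and history $\sigma$.

The learner visits the root and then asks the final instance. A visit to a leaf *succeeds* at once. A visit to an internal node $v$ that starts at history $\sigma$ handles the children $p$ in order, as follows.

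1. Let $\sigma'$ be the current history, and visit $p$. If that visit fails, move to the next child.
2. Otherwise *open* the pair $(p,\sigma')$ by reading $c=G_{v,\sigma}(p,I_{p,\sigma'})$.
3. If $y_{p,c}$ occurs in $\sigma'$, record a *hit*. Otherwise ask all the queries of drill $(p,c)$.

The visit to $v$ succeeds if it records at least one hit, and fails otherwise.

To evaluate $q$ on a history, run this program from the start along that history. On a history inconsistent with the program or with $\xi$, return the final instance. All queries are informative, because $y_{p,c}$ can be shown only before the visit to $p$ starts.

**The robust optimum is small.** Fix any secrets. Consider the visit to a node $v$ of height $j\ge1$, starting at $\sigma$. The robust teacher knows $G_{v,\sigma}$.

When a drill query of a child $p$ is referred, she shows some $y_{p',G_{v,\sigma}(p',i)}$ that is not yet in $Z$, where $p'$ is a later sibling and $i\in[W^2]$. This can happen at most $BW^2=L_0$ times. Once no such instance is left, no drill query of a later child can be referred, and the current drill costs at most $L_{j-1}$ more payments.

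The drills of the children of $v$ therefore cost at most $2L_{j-1}$. Including the final query,
$$\mathrm{OPT}^{\rm rob}\le1+\sum_{j=1}^R2B^{R-j}L_{j-1}=1+\frac{2RT}{B}\le\frac{3RT}{B}.\tag{8}$$

**Failed visits are long.** A failed visit at height $j$ takes at least $L_j$ rounds. Indeed, each of its $B$ children either has a failed visit or has a drill asked in full. By induction, each child costs at least $L_{j-1}$ rounds. So $\tau\ge T$ unless the visit to the root succeeds.

**Success is expensive.** Choose all indices and table entries independently and uniformly. Reveal each one only when the program first reads it. A teacher that uses $Q$ simulations causes at most $Q+1$ executions of the program, counting the actual interaction.

Let $A_0$ be the number of distinct pairs (leaf, starting history) visited in these executions. Then $A_0\le(Q+1)W$. For $j\ge1$, let $A_j$ be the number of distinct pairs $(v,\sigma)$, with $v$ of height $j$, for which some visit to $v$ starting at $\sigma$ records a hit.

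At most $A_{j-1}$ distinct pairs $(p,\sigma')$ with $p$ of height $j-1$ are opened. Each belongs to a unique parent pair $(v,\sigma)$, because the program is deterministic along $\sigma'$. Opening the same pair again gives the same outcome, so we count only first openings.

At a first opening, the index $I_{p,\sigma'}$ is fresh. Suppose that fewer than $W$ openings have so far occurred under its parent pair. Then the index points to a previously read table entry with probability at most $W/W^2=1/W$. Otherwise $c$ is fresh and uniform. The history $\sigma'$ contains at most $BL_{j-1}\le T$ instances of the form $y_{p,\cdot}$, so a fresh $c$ gives a hit with probability at most $T/C=1/W$.

Thus each of the first $W$ openings under a parent pair is a hit with conditional probability at most $2/W$. Moreover, at most $A_{j-1}/W$ parent pairs have more than $W$ openings. Hence
$$\mathbb E[A_j]\le\frac3W\,\mathbb E[A_{j-1}],\qquad\text{and so}\qquad\mathbb E[A_R]\le\frac{3^R(Q+1)}{W^{R-1}}.$$

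If $Q+1\le W^{R-1}/(2\cdot3^R)$, the actual visit to the root fails with probability at least $1/2$. Some fixed choice of secrets then gives $\mathbb E[\tau]\ge T/2$. By (8), the ratio for that learner is at least $B/(6R)$.

Finally, $B\ge(N/2R)^{1/(8R)}$ and $W^{R-1}\ge(N/2R)^{(R-1)/8}$, which gives the stated bounds. ∎

## Appendix D: Proof of Theorem 4

Let $H_t$ be the version space before round $t$ of the greedy interaction, let $x_t$ be the query, and put $m_t=\max_xs(x|H_t)$. At most $\log N$ rounds have $|H_{t+1}|\le|H_t|/2$. Call the other rounds *slow*.

In a slow round, the greedy choice implies that every $z\in\xi(x_t)$ eliminates fewer than half of $H_t$. Hence
$$|S(z)\cap H_t|=s(z|H_t)\le m_t.$$
On the other hand, (1) gives $|S(x_t)\cap H_t|\ge m_t/(2\beta)$.

Fix $i$, and consider the slow rounds with $2^i\le m_t<2^{i+1}$. Let the adversary of Definition 1 follow the greedy teacher in move 3, and refer these rounds whenever that is allowed.

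Each response of the robust teacher eliminates fewer than $2^{i+1}$ hypotheses of the current $H_t$. If one of these rounds cannot be referred, then earlier responses have covered $S(x_t)\cap H_t$. These sets are disjoint for different $t$, and each has size at least $2^i/(2\beta)$. So there are at most $4\beta$ unreferred rounds per payment, and the expected number of rounds in this class is at most $(4\beta+1)\mathrm{OPT}^{\rm rob}$.

Since $1\le m_t\le N/2$, there are at most $\log N$ classes. Adding the rounds that are not slow gives the upper bound.

For the lower bound, encode a set cover instance with its elements as wrong hypotheses and its sets as the $S(x)$, merging elements that lie in exactly the same sets. Impose no constraint. By Lemma 1(b), a teacher with ratio $\rho$ for GBS produces a cover of size at most $2\rho\,\mathrm{TD}$, and $\mathrm{TD}$ is the size of a smallest cover. For every fixed $\eta>0$, it is NP-hard to approximate set cover on $n$ elements within $(1-\eta)\ln n$ [Dinur and Steurer, 2014]. Hence $\rho=o(\log N)$ is impossible in polynomial time unless $\mathrm P=\mathrm{NP}$. ∎
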